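# Piecewise linear decomposition at degenerate points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition theorem of Conn and Mongeau writes a piecewise linear function, near a point where the gradients of the active ridges are linearly independent, as an affine function plus one term for each ridge. We study what must be added when independence fails. Let $d$ be the number of active ridges minus the rank of their gradients. For a continuous function, at most $\sqrt d\,e^{\sqrt{8d}}$ further terms are needed, whatever the dimension and the number of ridges. They can be taken from a list that depends only on the ridges, and the coefficients are then unique. Each of them is a function of $k$ linear forms, with $k(k-1)/2\le d$. The bound on $k$ is exact, and the bound on the number of terms is best possible up to the constant in the exponent.

For a discontinuous function, the decomposition holds on each open cone cut out by the faults. As an application, when the ridges are known, $2^{\Theta(\sqrt d)}$ gradient evaluations are sufficient, and in the worst case necessary, to decide whether a point is a local minimum of a continuous piecewise linear function.

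**Key words:** Piecewise linear optimization, decomposition, degeneracy, hyperplane arrangement, discontinuous optimization, oracle complexity.

## 1 Introduction

This paper concerns the local structure of the objective in the problem
$$\inf_{x\in\mathbb R^n} f(x),$$
where $f$ is *piecewise linear* and possibly discontinuous. By this we mean that finitely many hyperplanes $a_i^Tx=b_i$, the *ridges*, are given, and that $f$ is affine on each of the open cells into which they cut the space. Suppose that $m$ ridges are *active* at $\hat x$, that is, pass through it. Conn and Mongeau [5, Theorem 1] proved that if $f$ is continuous and the gradients $a_1,\dots,a_m$ of these ridges are linearly independent, then near $\hat x$
$$f(x)=f(\hat x)+g^T(x-\hat x)+\sum_{i=1}^m\nu^i\min(0,a_i^T(x-\hat x)),\tag{1}$$
with unique coefficients. Their Theorem 4 gives such a formula for discontinuous $f$, on the side of the faults where $f$ does not jump up. Their optimality conditions and algorithm rest on (1), and they leave open the treatment of points at which it fails. We measure the lack of independence by the *degeneracy*
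$$d=m-\operatorname{rank}\{a_1,\dots,a_m\}.\tag{2}$$

The simplest failure has $d=1$. In [5, Section 6.2] it is shown that $f(x)=\max(0,\min(-x_1,-x_2))$, whose ridges are $x_1$, $x_2$ and $x_1-x_2$, has no expression (1) at the origin. One further term repairs this:
$$f(x)=-x_1+\min(0,x_1-x_2)+\max(0,x_1,x_2).\tag{3}$$
Two questions arise for general $d$. On how many linear forms must a further term depend, and how many further terms are needed?

Several lines of work bear on these questions. Chua and Deng [4] characterized the continuous functions that are sums of single-ridged functions: the jump of the gradient must be the same along the whole of each ridge (see also [6]). Kahlert and Chua [10] studied the number of free parameters of a given configuration of ridges with degenerate intersections. Wang and Sun [15] showed that every continuous piecewise linear function on $\mathbb R^n$ is a linear combination of maxima of at most $n+1$ affine functions, and this number cannot be lowered [9, 11]. The work closest to ours is that of Koutschan, Ponomarchuk and Schicho [12]. For a given function, they express the least number of arguments as one plus the greatest length of a flag along which an iterated jump of the gradient is non-zero. We use their criterion, and the question becomes how many ridges such a flag forces.

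The same function spaces occur in the study of deformations of zonotopes. Bastidas [2] decomposed them according to the flats of the arrangement and computed the pieces for the reflection arrangements of types A and B. When all ridges have the form $x_i-x_j$, Padrol, Pilaud and Poullot [14] showed that the maxima over the cliques of the corresponding graph form a basis. For such ridges, our two questions reduce to the size and the number of cliques in a graph with few edges, for which see Wood [16]. We are not aware of earlier bounds of the order obtained here for arbitrary ridges.

Our main result, Theorem 1, shows that square-root bounds hold for every family of ridges. For continuous $f$, only terms in $k$ forms with $\binom k2\le d$ are needed. There are at most $(15d/k^2)^k$ further terms in $k$ forms, and at most $\sqrt d\,e^{\sqrt{8d}}$ in all. For $d=0$ this is (1). Theorem 2 shows that the first bound is exact, that the second is optimal apart from the constant $15$, and that the third is optimal apart from the constant in the exponent. In particular, although $m$ ridges may form $2^m$ cells, the continuous piecewise linear functions they support always form a space of dimension at most $n+2^{O(\sqrt m)}$.

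Section 2 fixes the terminology. Section 3 states the decomposition theorem, proves it and shows that it is sharp. Section 4 treats discontinuous functions. In Section 5 we count the gradient evaluations needed to recognize a local minimum. Section 6 gives consequences for sums of maxima and for polytopes, and Section 7 lists what remains open.

## 2 Terminology

It costs nothing to work on an arbitrary non-empty open convex set $\Omega\subseteq\mathbb R^n$. Let $\mathcal R$ be a set of $m$ indices, and let
$$r_i(x)=a_i^Tx-b_i,\qquad a_i\ne0,\quad i\in\mathcal R.$$
We assume that the hyperplanes $H_i=\{x:r_i(x)=0\}$ are distinct and that each meets $\Omega$. The word *ridge* refers to $i$, $r_i$ or $H_i$. The *cells* are the components of $\Omega\setminus\bigcup_iH_i$. We write $\mathcal C$ for the vector space of continuous functions on $\Omega$ that are affine on every cell. A member of $\mathcal C$ need not bend along every ridge.

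The *degeneracy* of a family of ridges is its size minus the dimension of its span in the space of affine functions. It cannot increase on passing to a subfamily. We write $d$ for the degeneracy of $\mathcal R$. This agrees with (2) when all the ridges pass through one point. We put
$$\kappa(d)=\max\Big\{k:\binom k2\le d\Big\}=\Big\lfloor\frac{1+\sqrt{1+8d}}2\Big\rfloor .$$

A *flat* is an intersection of ridges that meets $\Omega$; the empty intersection $\mathbb R^n$ is included. The *order* of a flat is its codimension. For a flat $X$ of order $k$ we use the following notation:

- $\mathcal R(X)$ is the set of ridges containing $X$.
- $d(X)=|\mathcal R(X)|-k$ is their degeneracy, so that $d(X)\le d$.
- $L(X)$ is the space of affine functions vanishing on $X$. It has dimension $k$, it is spanned by the ridges in $\mathcal R(X)$, and it determines $X$.
- $X^\circ$ is the set of points of $X\cap\Omega$ that lie on no ridge outside $\mathcal R(X)$. It is open and dense in $X\cap\Omega$.

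A *wall* of a flat $Y$ is a flat $X\subset Y$ whose order exceeds that of $Y$ by one. A *flag* of length $k$ is a sequence $\Phi=(X_1,\dots,X_k)$ in which $X_j$ is a wall of $X_{j-1}$, where $X_0=\mathbb R^n$. When a flag is under discussion we write $L_j=L(X_j)$, so that
$$0=L_0\subset L_1\subset\dots\subset L_k,\qquad \dim L_j=j.$$

In example (3), the flats are the plane, three lines and the origin, and there are three flags of length two.

## 3 Continuous Piecewise Linear Functions

### 3.1 The Decomposition

**Definition 1** *A* term at *a flat $X$ is a continuous function on $\mathbb R^n$ that coincides with a member of $L(X)$ on each of the open regions into which the ridges of $\mathcal R(X)$ cut $\mathbb R^n$. The* order *of a term is the least order of a flat at which it is a term.*

A term at a flat of order $k$ is thus a positively homogeneous piecewise linear function of $k$ independent ridges. It introduces no new ridge, and its restriction to $\Omega$ belongs to $\mathcal C$. The terms at $H_i$ are the linear combinations of $r_i$ and $\min(0,r_i)$. In (3), $\max(0,x_1,x_2)$ is a term at the origin.

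Let $V_k\subseteq\mathcal C$ be spanned by the affine functions and the terms of order at most $k$, and put
$$N_k=\dim V_k/V_{k-1},\qquad k\ge1.$$

**Theorem 1 (Decomposition)** *Let $\Omega$ be a non-empty open convex set, and let $\{r_i\}_{i\in\mathcal R}$ be ridges meeting $\Omega$, of degeneracy $d$. There are terms $\psi_1,\dots,\psi_N$, depending only on $\Omega$ and the ridges, such that every $f\in\mathcal C$ can be written in exactly one way as*
$$f(x)=c+g^Tx+\sum_{i\in\mathcal R}\nu^i\min(0,r_i(x))+\sum_{j=1}^N\mu^j\psi_j(x),\qquad x\in\Omega,\tag{4}$$
*and such that the following hold.*

1. *Each $\psi_j$ is a term at a flat $X$ of some order $k\ge2$ with $d(X)\ge\binom k2$. In particular, $k\le\kappa(d)$.*
2. *For $k\ge2$, exactly $N_k$ of the $\psi_j$ have order $k$, and $N_k\le(15d/k^2)^k$.*
3. *$N\le\sqrt d\,e^{\sqrt{8d}}$.*

The local statement is obtained by taking for $\Omega$ a small ball about $\hat x$, and for $\mathcal R$ the active ridges.

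The idea of the proof is as follows. A term of order $k$ that cannot be dispensed with is detected by a flag of length $k$. Continuity produces so many neighbouring flags that the $j$th step of such a flag must bring in at least $j$ new ridges. This gives part 1. For parts 2 and 3, we order the ridges at random. Only the flags compatible with the ordering need to be counted, and a flag with many ridges is unlikely to be compatible.

### 3.2 Jumps of the Gradient

The iterated jumps below, and the criterion in Lemma 3, are essentially those of [12]. We include proofs because we need them on a convex domain and with terms that respect the given ridges.

For each flat $Y$ and each wall $X$ of $Y$, fix a vector $v$ parallel to $Y$ but not to $X$. If $u:Y^\circ\to\mathbb R^n$ is locally constant, put
$$(\Delta_Xu)(x)=u(x+\epsilon v)-u(x-\epsilon v),\qquad x\in X^\circ,$$
with $\epsilon>0$ small. A small ball $B$ about $x$ meets only ridges of $\mathcal R(X)$, and each of these either contains $Y$ or meets $Y$ exactly in $X$. Hence $u$ is constant on each of the two halves of $(Y\setminus X)\cap B$. So $\Delta_Xu$ is well defined and locally constant on $X^\circ$.

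For $f\in\mathcal C$ and a flag $\Phi=(X_1,\dots,X_k)$, define
$$\delta_\Phi f=\Delta_{X_k}\cdots\Delta_{X_1}\nabla f .$$
This function on $X_k^\circ$ depends linearly on $f$, and its value at $x$ depends only on $f$ near $x$. By continuity, two affine pieces of $f$ that meet along $H_i$ differ by a multiple of $r_i$. Consequently,
$$X_1=H_i\quad\Longrightarrow\quad\text{every value of }\delta_\Phi f\text{ is a multiple of }a_i.\tag{5}$$
The flag $\Phi$ is *critical* for $f$ if $\delta_\Phi f$ is not identically zero. Every initial part of a critical flag is critical.

**Lemma 1** *If $f\in\mathcal C$ has no critical flag of length $k+1$, then $\delta_\Phi f$ is constant for every flag $\Phi$ of length $k$. For $k=0$, the conclusion is that $f$ is affine.*

**Proof:** Let $Y=X_k$ and $u=\delta_\Phi f$, where $u=\nabla f$ if $k=0$. Take two points of $Y^\circ$. After moving them slightly in $Y$, the segment joining them avoids all flats in $Y$ of order at least $k+2$. The segment lies in $\Omega$ by convexity. It leaves $Y^\circ$ only at finitely many points, at each of which it crosses a wall $X$ of $Y$ at a point of $X^\circ$. Since $\Delta_Xu=0$, the value of $u$ does not change there. $\square$

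**Lemma 2** *Suppose that $f\in\mathcal C$ is affine on each cell of a subfamily $\mathcal R'\subseteq\mathcal R$. Then each member of a critical flag of $f$ is an intersection of ridges of $\mathcal R'$. In particular, each member of a critical flag of a term at $X$ contains $X$.*

**Proof:** Let $(X_1,\dots,X_k)$ be critical. Let $X_j'\supseteq X_j^\circ$ be the set of points of $X_j\cap\Omega$ lying on no ridge of $\mathcal R'\setminus\mathcal R(X_j)$. We show by induction that $X_j$ is an intersection of ridges of $\mathcal R'$, and that $\delta_{(X_1,\dots,X_j)}f$ extends to a locally constant function on $X_j'$. For $j=0$ this is the hypothesis.

Assume it for $j-1$. If $X_j$ is not of the form $X_{j-1}\cap H_i$ with $i\in\mathcal R'$, then $X_j^\circ\subseteq X_{j-1}'$. The jump across $X_j$ then vanishes, contrary to criticality. So $X_j$ is of this form, and the definition of the jump, applied to the family $\mathcal R'$, gives the extension to $X_j'$. $\square$

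**Lemma 3** *A function $f\in\mathcal C$ belongs to $V_k$ if and only if it has no critical flag of length $k+1$. In particular, $\mathcal C=V_n$.*

**Proof:** Necessity follows from Lemma 2. We prove sufficiency by induction on $k$, the case $k=0$ being part of Lemma 1.

Let $k\ge1$. For each flat $X$ of order $k$, choose $x_X\in X^\circ$ and a ball $B\subseteq\Omega$ about $x_X$ that meets only ridges of $\mathcal R(X)$. Each region cut out by these ridges is a cone with apex $x_X$, and has $X$ in its closure. The affine pieces of $f$ in $B$ therefore agree on $X\cap B$, and hence on $X$. If $\ell$ is one of them, all the pieces of $f-\ell$ in $B$ belong to $L(X)$. Extending $f-\ell$ from $B$ by positive homogeneity about $x_X$, we obtain a term $f_X$ at $X$.

Let $\Phi$ be a flag of length $k$ ending at $X$. The functions $\delta_\Phi f$ and $\delta_\Phi f_X$ agree at $x_X$, and both are constant by Lemmas 1 and 2. By Lemma 2, $\delta_\Phi f_Y=0$ for every other flat $Y$ of order $k$. Thus $f-\sum_Xf_X$ has no critical flag of length $k$, and it belongs to $V_{k-1}$ by induction. $\square$

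### 3.3 The Order of a Term

In this subsection, "critical" refers to a fixed $f\in\mathcal C$. The next lemma comes from going once around a flat. Relations of this kind are familiar in the theory of the polytope algebra [13].

**Lemma 4 (Exchange)** *Let $\Phi$ be a critical flag of length $k$, and let $1\le j<k$. There is another critical flag that differs from $\Phi$ only in its $j$th member. If $j=1$, there are at least two such flags.*

**Proof:** Put $Y=X_{j-1}$, $W=X_{j+1}$ and $u=\delta_{(X_1,\dots,X_{j-1})}f$, with $u=\nabla f$ if $j=1$. Let $Z_1,\dots,Z_s$ be the walls of $Y$ that contain $W$. Near a point $x\in W^\circ$ they cut $Y$ into $2s$ sectors, on each of which $u$ is constant.

Go once around $W$ in $Y$, in a fixed sense. The $2s$ increments of $u$ add up to zero. Each $Z_t$ is crossed twice, on opposite sides of $W$ and in opposite directions. Its two increments therefore add up to $\varepsilon_t(\Delta_W\Delta_{Z_t}u)(x)$, where the sign $\varepsilon_t=\pm1$ does not depend on $x$. Applying the remaining jumps of $\Phi$ gives
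$$\sum_{t=1}^s\varepsilon_t\,\delta_{\Phi_t}f=0,\tag{6}$$
where $\Phi_t$ is $\Phi$ with $X_j$ replaced by $Z_t$.

Evaluate (6) at a point where $\delta_\Phi f\ne0$. Some other summand must be non-zero. If $j=1$, then by (5) the summands are multiples of the gradients of distinct ridges through $W$. No two of these gradients are parallel, so at least three summands are non-zero. $\square$

**Lemma 5** *Let $\Phi$ be a critical flag of length $k$, let $G$ be a proper subspace of $L_k$, and let $1\le p\le k$. By changing only the members $X_p,\dots,X_{k-1}$, one can obtain a critical flag with $L_p\not\subseteq G$.*

**Proof:** Let $j\ge p$ be least with $L_j\not\subseteq G$. If $j>p$, then $L_{j-1}=L_j\cap G$. Exchange $X_{j-1}$ by Lemma 4. The new $L_{j-1}$ is a different hyperplane of $L_j$, so it is not contained in $G$. Thus $j$ decreases, and we repeat until $j=p$. $\square$

**Proposition 1** *Let $(X_1,\dots,X_k)$ be a critical flag, and let $G$ and $G'$ be proper subspaces of $L_k$. Then some critical flag ending at $X_k$ has its first ridge outside $G\cup G'$. Moreover, for $1\le j\le k$, the ridges in $\mathcal R(X_j)\setminus\mathcal R(X_{j-1})$ span $L_j$. Consequently,*
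$$|\mathcal R(X_j)|\ge\binom{j+1}2,\qquad\text{that is,}\qquad d(X_j)\ge\binom j2 .\tag{7}$$

**Proof:** The first assertion is trivial for $k=1$. For $k\ge2$, apply Lemma 5 to $G$ with $p=1$, and then to $G'$ with $p=2$. The second application leaves $L_1$ unchanged. We obtain a critical flag whose $L_2$ is contained in neither $G$ nor $G'$. Each of $G$ and $G'$ then contains at most one line of the two-dimensional space $L_2$. Lemma 4 provides three different choices of the line $L_1\subset L_2$, and one of them lies in neither subspace.

Now apply this to the critical flag $(X_1,\dots,X_j)$. If the ridges in $\mathcal R(X_j)\setminus\mathcal R(X_{j-1})$ spanned a proper subspace of $L_j$, this subspace and $L_{j-1}$ would together contain every ridge through $X_j$, which is impossible. So there are at least $j$ such ridges. Summing over the steps of the flag gives (7). $\square$

In the language of matroids, the ridges through each member of a critical flag form a *round* matroid, one that is not the union of two hyperplanes [7]. The same tools identify the case of equality.

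**Proposition 2** *Let $X$ be the last member of a critical flag of length $k\ge2$, and suppose that $d(X)=\binom k2$. Then $L(X)$ has a basis $y_1,\dots,y_k$ such that the ridges through $X$ are, up to scaling, the $y_i$ and the $y_i-y_j$ with $i<j$.*

**Proof:** By Proposition 1 and the assumed equality, $\mathcal R(X)\setminus\mathcal R(X_{k-1})$ consists of exactly $k$ ridges $y_1,\dots,y_k$, and they form a basis of $L(X)$. None lies in $G=L(X_{k-1})$, so we can scale them to have $G=\{\sum t_iy_i:\sum t_i=0\}$. Let $G_j$ be the span of the $y_l$ with $l\ne j$.

Fix $i\ne j$. Proposition 1, applied to $G$ and $G_i$, gives a critical flag ending at $X$ whose first ridge is $y_i$. By Lemma 5 with $p=2$, we may also assume that $L_2\not\subseteq G_j$. By Lemma 4, $L_2$ contains at least three ridges. At most one of them lies in $G$, and at most two are among the $y_l$. Hence $L_2$ is spanned by $y_i$ and one other $y_l$, and $l=j$ because $L_2\not\subseteq G_j$. The third ridge spans $L_2\cap G$, so it is a multiple of $y_i-y_j$. We have now found $\binom{k+1}2$ ridges through $X$, and there are no others. $\square$

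For these ridges, the terms at $X$ are known to be the linear combinations of maxima of subsets of $\{0,y_1,\dots,y_k\}$; see [1] and [14, Theorem 2.5]. So, at the threshold, the only new term at $X$ that is needed is $\max(0,y_1,\dots,y_k)$.

### 3.4 The Number of Terms

Given a linear ordering of $\mathcal R$, call a flag of length $k$ *descending* if, for $j=2,\dots,k$, the first element of $\mathcal R(X_j)$ does not belong to $\mathcal R(X_{j-1})$. These are the flags that correspond to the no-broken-circuit bases of matroid theory, and the next lemma is a version of a standard property of those bases [3].

**Lemma 6** *For any ordering of $\mathcal R$, a function in $\mathcal C$ that has a critical flag of length $k$ has a descending critical flag of length $k$.*

**Proof:** We arrange the condition for $j=k,k-1,\dots,2$ in turn. Let $r$ be the first ridge of $\mathcal R(X_j)$, and let $p$ be least with $r\in L_p$. Then $L_p$ is spanned by $L_{p-1}$ and $r$. If $p<j$, exchange $X_p$ by Lemma 4. The new $L_p$ contains $L_{p-1}$ and differs from the old one, so it does not contain $r$. Thus $p$ increases, and we repeat until $p=j$. Only members preceding $X_j$ are changed, so the conditions already arranged are preserved. $\square$

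**Proposition 3** *Let $k\ge2$. If $\binom k2>d$, then $N_k=0$. Otherwise,*
$$N_k\le3d\prod_{j=2}^k\frac{d-\binom{j-1}2}{\binom j2}\le\frac{3d\,(2d)^{k-1}}{k!\,(k-1)!}.\tag{8}$$

**Proof:** Call a flag *heavy* if $d(X_j)\ge\binom j2$ for all its members. Every critical flag is heavy, by (7). Together with Lemma 3, this proves the first assertion.

Let $\Phi$ have length $k$. By Lemmas 1 and 3 and by (5), for $f\in V_k$ the function $\delta_\Phi f$ is a constant multiple of a fixed vector. The multiplier is a linear functional on $V_k$. If these functionals vanish at $f$ for all heavy descending flags, then $f\in V_{k-1}$, by Lemmas 6 and 3. Hence, *for every ordering of $\mathcal R$, the number of heavy descending flags of length $k$ is at least $N_k$.*

Choose ridges forming a basis of the span of all the ridges, and let $D$ be the set of the remaining $d$ ridges. Order $\mathcal R$ by placing $D$ first, in a uniformly random order, and the basis last. For a heavy flag, put $D_j=D\cap\mathcal R(X_j)$. At most $j$ ridges of the basis contain $X_j$, so
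$$|D_j|\ge d(X_j)\ge\binom j2 .$$
For $j\ge2$, the first element of $\mathcal R(X_j)$ therefore lies in $D_j$.

The event that the first element of $D_j$ lies outside $D_{j-1}$ has probability $|D_j\setminus D_{j-1}|/|D_j|$. By symmetry, it is independent of the ordering induced on $D_{j-1}$, and that ordering determines the corresponding events for all smaller indices. So the probability that the flag is descending is
$$\prod_{j=2}^k\frac{|D_j\setminus D_{j-1}|}{|D_j|}\le\prod_{j=2}^k\frac{|D_j\setminus D_{j-1}|}{\binom j2}.\tag{9}$$

Fix $X_1,\dots,X_{j-1}$. A ridge not containing $X_{j-1}$ contains at most one wall of $X_{j-1}$. Thus the sets $D_j\setminus D_{j-1}$, for the various choices of $X_j$, are disjoint subsets of $D\setminus D_{j-1}$. Their sizes add up to at most $d-\binom{j-1}2$. We sum (9) over $X_k$, then over $X_{k-1}$, and so on down to $X_2$. The expected number of heavy descending flags is then seen to be at most
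$$m_0\prod_{j=2}^k\frac{d-\binom{j-1}2}{\binom j2},$$
where $m_0$ is the number of ridges that begin a heavy flag of length $k$.

It remains to show that $m_0\le3d$. Since $d(X_2)\ge1$, each of these ridges belongs to a triple of ridges in which each member is a linear combination of the other two. Build the union of all such triples by adding, one at a time, triples that contain a new ridge. Each step adds at most three ridges and raises the degeneracy by at least one. There are at most $d$ steps, so $m_0\le3d$.

Some ordering does no worse than the expectation, which proves the first inequality in (8). The second follows from $\prod_{j=2}^k\binom j2=k!\,(k-1)!/2^{k-1}$. $\square$

**Proof of Theorem 1:** The functions $\min(0,r_i)$ span $V_1$ modulo $V_0$. They are independent modulo $V_0$, because the gradient of $\min(0,r_i)$ jumps across $H_i$ and across no other ridge. For each $k\ge2$, choose $N_k$ terms of order $k$ whose classes form a basis of $V_k/V_{k-1}$. These are the $\psi_j$. Since $\mathcal C=V_n$, the expression (4) exists and is unique.

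Let $\psi_j$ be a term at a flat $X$ of order $k$, chosen at stage $k$. It is not in $V_{k-1}$, so it has a critical flag of length $k$, by Lemma 3. This flag ends at $X$, by Lemma 2. Part 1 now follows from (7).

For part 2, use (8) and the inequality $(k!)^2\ge2\pi k\,(k/e)^{2k}$:
$$N_k\le\frac{3k}2\,\frac{(2d)^k}{(k!)^2}\le\frac3{4\pi}\Big(\frac{2e^2d}{k^2}\Big)^k\le\Big(\frac{15d}{k^2}\Big)^k .$$

For part 3, put $t=\sqrt{2d}$. Since $\binom{2k-1}k\le2^{2k-2}$, we get from (8) that
$$N_k\le\frac{3t}2\binom{2k-1}k\frac{t^{2k-1}}{(2k-1)!}\le\frac{3t}4\,\frac{(2t)^{2k-1}}{(2k-1)!}.$$
Hence $N\le\frac{3t}4\sinh(2t)\le\frac{3t}8e^{2t}\le\sqrt d\,e^{\sqrt{8d}}$. $\square$

**Remarks:**

- Part 1 involves only the degeneracy at a single flat. The orders of the terms are thus controlled by the largest degeneracy at a point of $\Omega$, which may be much smaller than $d$.
- The proof of Lemma 3 constructs a decomposition of a given $f$. Working downwards from order $\kappa(d)$, one subtracts the local part of the current remainder at each flat of that order. For $k\ge2$, only the flats with $d(X)\ge\binom k2$ need to be visited.

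### 3.5 Sharpness

In this subsection $\Omega$ is the whole space or a ball about the origin, and the ridges in the statement pass through the origin.

**Theorem 2 (Sharpness)**

1. *Let $k\ge2$ and $d\ge\binom k2$. There is a family of ridges, of degeneracy at most $d$, that supports more than $(d/(3k^2))^k$ terms of order $k$ with the following property. No non-trivial linear combination of them is a sum of continuous piecewise linear functions of fewer than $k$ affine forms each, whatever ridges the summands have. In particular, $N_k>(d/(3k^2))^k$.*
2. *Let $q\ge2$. The ridges $x_i$ and $x_i\pm x_j$ in $\mathbb R^q$ have degeneracy $q^2-q$, and for them $N=3^q-q^2-q-1$.*

**Proof:** We first compute a jump of $M=\max(0,y_1,\dots,y_k)$, where the $y_i$ are independent linear forms; compare [9, 11]. Take any family of ridges that includes the $y_i$ and the $y_i-y_j$, and let
$$X_j=\{y_1=\dots=y_j=0\}.$$
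The jump of $\nabla M$ across $X_1$ is $\pm\nabla y_1$ where $y_2,\dots,y_k$ are all negative, and zero elsewhere. By induction, the jump along $(X_1,\dots,X_j)$ is $\pm\nabla y_1$ where $y_{j+1},\dots,y_k$ are all negative, and zero elsewhere. So $(X_1,\dots,X_k)$ is critical for $M$.

For part 1, let $s$ be the largest integer with $(2s-1)\binom{k+1}2-k\le d$. Then $s\ge1$, and $3sk^2\ge(2s+1)\binom{k+1}2>d$. In $\mathbb R^{k+1}$, take the ridges
$$x_i-2^tx_j,\qquad0\le i<j\le k,\quad t\in\mathbb Z,\quad|t|\le s-1.$$
There are $(2s-1)\binom{k+1}2$ of them and their rank is at least $k$, so their degeneracy is at most $d$. For each $\tau\in\{0,\dots,s-1\}^k$, the function
$$M_\tau=\max(0,\,2^{\tau_1}x_1-x_0,\,\dots,\,2^{\tau_k}x_k-x_0)$$
is a term at the line $X_\tau$ on which all its arguments vanish. These lines are distinct, and their number is $s^k>(d/(3k^2))^k$.

Suppose that $\sum_\tau\lambda_\tau M_\tau$ is a sum of functions of fewer than $k$ affine forms each. The ridges of each summand can be chosen with gradients spanning a space of dimension less than $k$. Add all those that meet $\Omega$ to the family. By Lemma 2, no summand has a critical flag of length $k$. The flag found above for $M_\tau$ ends at $X_\tau$, so by Lemma 2 it is not critical for any other $M_{\tau'}$. Taking the jump along this flag gives $\lambda_\tau=0$.

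For part 2, there are $q^2$ ridges, of rank $q$. The cells are given by the inequalities
$$\pm x_{\pi(1)}>\dots>\pm x_{\pi(q)}>0,$$
for all permutations $\pi$ and all choices of signs. Their closures in $\mathbb R^q$ form a complete simplicial fan, whose rays are generated by the non-zero vectors of $\{-1,0,1\}^q$. A member of $\mathcal C$ is thus specified by an arbitrary value at the origin and an arbitrary slope along each of the $3^q-1$ rays. So $\dim\mathcal C=3^q$, whereas (4) gives $\dim\mathcal C=1+q+q^2+N$. $\square$

Part 1 shows that $\kappa(d)$ cannot be lowered for any $d\ge1$, even if new ridges are allowed. Taking $q=\lfloor\sqrt d\rfloor$ in part 2, we see that for $d\ge9$ the largest value of $N$, over all families of degeneracy at most $d$, lies between
$$3^{\sqrt d-2}\qquad\text{and}\qquad\sqrt d\,e^{\sqrt{8d}}.$$
Since $N=\dim\mathcal C-(n+1+m)$, no other choice of functions could make the list in (4) shorter.

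## 4 Discontinuous Piecewise Linear Functions

Now let $f:\mathbb R^n\to\mathbb R$ be affine on each cell, but not necessarily continuous. Let $\mathcal A$ be the set of ridges active at $\hat x$, and let $B$ be an open ball about $\hat x$ that meets no other ridge. Let $\mathcal F\subseteq\mathcal A$. We have in mind the *faults*, the ridges along which $f$ has a discontinuity in $B$. We call the components of $B\setminus\bigcup_{i\in\mathcal F}H_i$ the *sides* of $\mathcal F$. Each side is the intersection of $B$ with an open convex cone with apex $\hat x$.

**Theorem 3 (Decomposition, Discontinuous Case)** *Let $K$ be a side of $\mathcal F$ on which $f$ is continuous, and let $\mathcal A_K$ be the set of ridges that meet $K$. Put*
$$d=|\mathcal A\setminus\mathcal F|-\operatorname{rank}\{a_i\}_{i\in\mathcal A\setminus\mathcal F}.$$
*There are $N\le\sqrt d\,e^{\sqrt{8d}}$ terms $\psi_j$, depending only on $K$ and the ridges, such that for $x\in K$*
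$$f(x)=c_K+g^T(x-\hat x)+\sum_{i\in\mathcal A_K}\nu^i\min(0,a_i^T(x-\hat x))+\sum_{j=1}^N\mu^j\psi_j(x),\tag{10}$$
*with unique coefficients. The constant $c_K$ is the limit of $f$ at $\hat x$ within $K$. Each $\psi_j$ has order at most $\kappa(d)$, and at most $(15d/k^2)^k$ of them have order $k$.*

**Proof:** Apply Theorem 1 with $\Omega=K$ and $\mathcal R=\mathcal A_K$. Since $\mathcal A_K\subseteq\mathcal A\setminus\mathcal F$, this family has degeneracy at most $d$, and all the bounds are non-decreasing in $d$. Every flat contains $\hat x$, so every term vanishes at $\hat x$. This identifies $c_K$. $\square$

If the gradients of all the active ridges are independent, then $d=0$ and $\mathcal A_K=\mathcal A\setminus\mathcal F$. On the side where $a_i^T(x-\hat x)>0$ for all $i\in\mathcal F$, formula (10) is then that of [5, Theorem 4].

Theorem 3 requires no independence, and the faults do not count towards $d$, however dependent they are. When $\mathcal F$ is the set of all faults, the theorem applies on every side. It therefore also covers the *contact points* of [5], where more than one side matters. One cannot hope in general for relations between the coefficients on different sides, since $f$ may be prescribed independently on each.

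## 5 Optimality at a Degenerate Point

We return to a continuous $f$ and adopt the information model of [5, Section 3]. The $m$ ridges active at $\hat x$ are known, and an *evaluation* returns the gradient of $f$ on a chosen cell adjacent to $\hat x$. Under linear independence, local optimality can be decided efficiently; see [5], and also [8] for piecewise smooth functions. For hardness results on explicitly given functions without such a hypothesis, see [17]. Here we ask how much information is needed. Up to the constant in the exponent, the worst-case answer is determined by $d$.

**Theorem 4 (Number of Evaluations)**

1. *Suppose that the ridges active at $\hat x$ have degeneracy $d$. There is a list of at most*
$$2+d+\sqrt d\,e^{\sqrt{8d}}$$
*cells, depending only on these ridges, with the following property. For every continuous $f$ with these ridges, the gradients on the listed cells determine $f-f(\hat x)$ near $\hat x$. In particular, they determine whether $\hat x$ is a local minimum.*
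2. *Take the ridges of Theorem 2, part 2, for which $d=q^2-q$. Suppose that an algorithm, possibly adaptive and randomized, decides whether the origin is a local minimum, with probability of error at most $1/3$ for every $f\in\mathcal C$. Then it makes at least $(3^q-1)/(3q)$ evaluations in the worst case.*

**Proof:** For part 1, let $\Omega$ be a small ball about $\hat x$, and let $\mathcal C_0=\{f\in\mathcal C:f(\hat x)=0\}$. By Theorem 1, $\dim\mathcal C_0=n+m+N$. Changing the signs of some $r_i$, we may assume that there is a cell on which all the $r_i$ are positive. They are all negative on its reflection through $\hat x$.

On these two cells, the function $g^T(x-\hat x)+\sum_i\nu^i\min(0,r_i(x))$ has gradients $g$ and $g+\sum_i\nu^ia_i$. Such pairs of vectors form a space of dimension $n+m-d$. Hence the members of $\mathcal C_0$ with zero gradient on both cells form a subspace of dimension at most $d+N$.

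As long as this subspace contains a non-zero function, add to the list a cell on which that function has non-zero gradient, and pass to the functions whose gradient vanishes there too. Each step lowers the dimension. After at most $d+N$ steps, the map from $\mathcal C_0$ to the listed gradients is injective.

For part 2, let $f_0(x)=\max_i|x_i|$, which takes the value $1$ at each of the $3^q-1$ generators $v\in\{-1,0,1\}^q\setminus\{0\}$. Let $f_v\in\mathcal C$ take the value $0$ at the origin, $-1$ at $v$, and $1$ at the other generators. The origin is a local minimum of $f_0$ and of no $f_v$. The functions $f_0$ and $f_v$ coincide on every cell that does not have $v$ among its $q$ generators.

Suppose that the algorithm makes at most $T$ evaluations. When run on $f_0$, it evaluates cells having at most $qT$ generators in all. So some $v$ is among them with probability at most $qT/(3^q-1)$. Outside this event, the runs on $f_0$ and $f_v$ with the same random choices are identical. The two probabilities of answering "yes" differ by at least $1/3$, so $qT/(3^q-1)\ge1/3$. $\square$

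Theorem 4 bounds the number of evaluations. It makes no claim about the time needed to find the cells or to process the answers.

## 6 Maxima and Polytopes

The theorem of Wang and Sun [15] states that a continuous piecewise linear function on $\mathbb R^k$ is a linear combination of maxima of at most $k+1$ affine functions. Theorem 1 allows the dimension in this statement to be replaced by the square root of the degeneracy, up to a constant factor.

**Corollary 1** *Let $f$ be a continuous piecewise linear function on $\mathbb R^n$ with $m$ ridges, and suppose that the ridges active at any one point have degeneracy at most $d_0$. Then $f$ is a linear combination of maxima of at most*
$$1+\min\big(\kappa(d_0),\sqrt{2m}\,\big)$$
*affine functions. The bound $1+\kappa(d_0)$ is attained for every $d_0$.*

**Proof:** Take $\Omega=\mathbb R^n$. Each non-affine summand in (4) is a term at a flat $X$ of some order $k$ with $\binom k2\le d(X)\le d_0$ and $\binom{k+1}2\le|\mathcal R(X)|\le m$. It is a piecewise linear function of $k$ affine forms, so the theorem of Wang and Sun applies to it.

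For $k=\kappa(d_0)$, the ridges of $\max(0,x_1,\dots,x_k)$ have degeneracy $\binom k2\le d_0$. This function has a critical flag of length $k$, as shown in the proof of Theorem 2. By Lemma 2, a maximum of at most $k$ affine functions has no such flag. $\square$

**Corollary 2** *A simple $n$-dimensional polytope with $n+d$ edge directions has at most*
$$2n+d+\sqrt d\,e^{\sqrt{8d}}$$
*facets.*

**Proof:** Place the polytope in $\mathbb R^n$, and take as ridges the $n+d$ hyperplanes through the origin orthogonal to the edge directions. Their degeneracy is $d$. The normal fan of the polytope is simplicial and has one ray for each facet. Hence the continuous functions that are linear on its cones form a space whose dimension is the number of facets. The cones of codimension one lie in the ridges, so these functions belong to $\mathcal C$, and they vanish at the origin. By Theorem 1, their space has dimension at most $n+(n+d)+N$. $\square$

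The permutahedron of type B, whose normal fan is the fan in Theorem 2, part 2, has $3^q-1$ facets and $d=q^2-q$. So the growth in $d$ is again correct up to the constant in the exponent.

## 7 Conclusions

We have extended the decomposition theorem of [5] to points of arbitrary degeneracy $d$, for continuous functions and, on each side of the faults, for discontinuous ones. The largest order of a term that can be needed is exactly $\kappa(d)$. The largest number of further terms is $2^{\Theta(\sqrt d)}$. For continuous functions with known ridges, so is the worst-case number of gradient evaluations needed to recognize a local minimum.

The constant in the exponent remains undetermined. Our bounds place $(\ln N)/\sqrt d$, for the extremal families, asymptotically between $\ln3$ and $\sqrt8$. We have also not addressed the efficient computation of the terms, their use within a descent algorithm, or the extension to nonlinear ridges.
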